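\documentclass[conference]{IEEEtran}
\usepackage{amsmath, amsfonts, amsthm}
\usepackage{cite}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Block-missing data in linear systems: Unbiasedness from a single factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear systems built from measurements often lose their entries in blocks. For this setting, Huynh, Ma, and Strand introduced $\ell$-tuple mSGD and proved that its update is an unbiased estimate of the least squares gradient. The existing proofs known to us split the update into quadratic and linear parts and compute the probability that each pair of entries is observed. In this work, we give a proof that needs neither step. Each coordinate of the update is a product of two independent factors, whose means are a matrix entry and a residual. The same product gives the exact second moment of the update, and with it a self-contained proof of convergence.
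\end{abstract}

\section{Introduction}

Measured data is rarely complete, and its gaps are rarely isolated. A sensor that drops one transmission loses every reading in it. If these readings form a row of a linear system, then filling the gap with zeros biases the gradient on which an iterative solver relies.

Several authors have shown how to remove this bias. Ma and Needell \cite{MN} add a correction term to stochastic gradient descent (SGD) when entries go missing independently, and Sportisse, Boyer, Dieuleveut, and Josse \cite{SBDJ} let the probability vary by column. Huynh, Ma, and Strand \cite{HMS} treat entries that go missing in tuples. Their main theorem states that the corrected update is unbiased. Ma, Needell, and Xue \cite{MNX} extend it to tensors with a more compact calculation. Such corrections are instances of inverse probability weighting, which goes back to Horvitz and Thompson \cite{HT} and was applied to Gram matrices by Loh and Wainwright \cite{LW} and by Pavez and Ortega \cite{PO}, among others. This line of work handles the outer product of the incomplete row with itself through its expectation.

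A different idea appears in learning with a limited budget of attributes. Cesa-Bianchi, Shalev-Shwartz, and Shamir \cite{CSS} and Hazan and Koren \cite{HK} sample a row twice and multiply independent estimates of the row and of its residual, so that unbiasedness is immediate. Ray Choudhury, Verchand, Samworth, and Pananjady \cite{RVSP} likewise multiply independent coordinate-wise estimates for logistic regression with missing covariates.

In this paper, we observe that the update of \cite{HMS} is already such a product in each coordinate, although it sees the row only once. This proves the main theorem of \cite{HMS} in a few lines. The product principle belongs to the works above, and our contribution is the factorization that makes it apply here. We then use the same factorization to recover the convergence guarantee of \cite{HMS} with a smaller bound.

\section{Background}

We first recall the two methods on which $\ell$-tuple mSGD is based.

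\subsection{Stochastic Gradient Descent}

Let $A\in\mathbb{R}^{m\times n}$ have rows $A_i$ and entries $A_{ic}$, and let $y\in\mathbb{R}^m$. The objective $F(x)=\frac{1}{2m}\|Ax-y\|^2$ has gradient
\begin{equation}\label{eq:grad}
  [\nabla F(x)]_c=\frac1m\sum_{i=1}^m A_{ic}\,(A_ix-y_i).
\end{equation}
SGD draws $i$ uniformly and steps against $A_i^T(A_ix-y_i)$. Each coordinate of this vector is an entry times a residual.

\subsection{SGD for Missing Data}

Suppose that each entry is observed with probability $p$, and let $\tilde A$ be $A$ with zeros in the missing positions. Then $\tilde A_{ic}/p$ estimates the entry and $\tilde A_ix/p-y_i$ estimates the residual, both without bias. Their product is generally biased, because both depend on whether $A_{ic}$ was observed. For independently missing entries, the mSGD method of \cite{MN} repairs the product by subtracting $\frac{1-p}{p^2}\tilde A_{ic}^2x_c$.

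\section{Main method}

Let $\ell$ divide $n$, and let $0<p\le1$. We cut each row into consecutive \emph{tuples} of $\ell$ entries.

\begin{definition}[$\ell$-tuple missingness \cite{HMS}]\label{def:tuple}
The matrix $\tilde A$ is obtained from $A$ by keeping each tuple with probability $p$ and replacing it by zeros otherwise, independently of all other tuples.
\end{definition}

We write $\E_\delta$ for the expectation over the missingness with the row index $i$ fixed, so that
\begin{equation}\label{eq:mean}
  \E_\delta[\tilde A_i/p]=A_i.
\end{equation}
The full expectation $\E$ also averages over $i$, which is uniform and independent of the missingness.

\subsection{Main Result}

Let $L$ be the $n\times n$ matrix with $L_{cd}=1$ if columns $c$ and $d$ lie in the same tuple and $L_{cd}=0$ otherwise. With $\odot$ denoting the entrywise product, the $\ell$-tuple mSGD update is
\begin{equation}\label{eq:h}
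  h_\ell(x)=\frac{1}{p^2}\tilde A_i^T(\tilde A_ix-py_i)
  -\frac{1-p}{p^2}\bigl(L\odot\tilde A_i^T\tilde A_i\bigr)x.
\end{equation}
The following is Theorem III.1 of \cite{HMS}. It is stated there for consistent overdetermined systems, a restriction that is not needed.

\begin{theorem}\label{thm:main}
Let $\tilde A$ be as in Definition~\ref{def:tuple}. For every $A\in\mathbb{R}^{m\times n}$, $y\in\mathbb{R}^m$, and $x\in\mathbb{R}^n$,
\[
  \E[h_\ell(x)]=\nabla F(x).
\]
\end{theorem}

\begin{proof}
Fix a row $i$ and a column $c$. Let $b$ be the row vector equal to $A_i$ on the tuple containing $c$ and to $\tilde A_i/p$ elsewhere. Row $c$ of $L\odot\tilde A_i^T\tilde A_i$ is $\tilde A_{ic}(L_c\odot\tilde A_i)$, and whenever $\tilde A_{ic}\neq0$ the tuple containing $c$ is observed, so that $\tilde A_i-(1-p)L_c\odot\tilde A_i=pb$. Hence \eqref{eq:h} reads
\begin{equation}\label{eq:factor}
  [h_\ell(x)]_c=\frac{\tilde A_{ic}}{p}\cdot(bx-y_i).
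\end{equation}
The first factor depends only on the tuple containing $c$ and the second only on the other tuples, so they are independent. By \eqref{eq:mean}, their means are $A_{ic}$ and $A_ix-y_i$. Multiplying the means and averaging over $i$ gives \eqref{eq:grad}.
\end{proof}

Informally, coordinate $c$ is nonzero only when its own tuple is observed, so that tuple needs no rescaling inside the residual. The correction term simply undoes the rescaling. The vector $b$ is used only in the analysis, and the algorithm never has to form it.

We next derive convergence, so that all the guarantees of \cite{HMS} are covered. Suppose that $Ax_\star=y$ and $\mu:=\sigma_{\min}^2(A)/m>0$, with $m\ge n$. Let $\mathcal W$ be a compact convex set containing $x_\star$ and $x_1$, and let $\mathcal P_{\mathcal W}$ be the projection onto it. We assume that the row index and its missingness are drawn afresh at every step, as in the simulations of \cite{HMS}. The need for such an assumption is discussed in \cite{MN,SBDJ}. The argument below is the standard one for strongly convex SGD \cite{NJLS,RSS}.

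\begin{corollary}\label{cor:conv}
Suppose that $\E\|h_\ell(x)\|^2\le G$ on $\mathcal W$, and let $x_{k+1}=\mathcal P_{\mathcal W}\bigl(x_k-\frac{1}{\mu k}h_\ell(x_k)\bigr)$. Then for all $k\ge1$,
\[
  \E\|x_{k+1}-x_\star\|^2\le\frac{G}{\mu^2k}.
\]
\end{corollary}

\begin{proof}
Put $e_k=\E\|x_k-x_\star\|^2$ and $C=G/\mu^2$. Projection does not increase the distance to $x_\star$, and
\[
  \langle x-x_\star,\nabla F(x)\rangle=\tfrac1m\|A(x-x_\star)\|^2\ge\mu\|x-x_\star\|^2.
\]
Expanding the square and applying Theorem~\ref{thm:main} conditionally on $x_k$ therefore gives
\[
  e_{k+1}\le(1-2/k)\,e_k+C/k^2.
\]
In particular $e_2\le C$. For $k\ge2$, induction gives
\[
  e_{k+1}\le\frac Ck\Bigl(\frac{k-2}{k-1}+\frac1k\Bigr)\le\frac Ck.\qedhere
\]
\end{proof}

It remains to find $G$, and \eqref{eq:factor} supplies it. For the set of columns $T$ of a tuple, write $u_{iT}=\sum_{d\in T}A_{id}x_d$.

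\begin{lemma}\label{lem:G}
For each row $i$ and column $c$,
\begin{equation}\label{eq:second}
  \E_\delta\bigl[[h_\ell(x)]_c^2\bigr]
  =\frac{A_{ic}^2}{p}\Bigl((A_ix-y_i)^2+\frac{1-p}{p}\sum_{T\not\ni c}u_{iT}^2\Bigr).
\end{equation}
Consequently, with $B=\max_{x\in\mathcal W}\|x\|^2$, one may take
\[
  G=\frac{(1+p)B}{mp^2}\sum_i\|A_i\|^4+\frac{2}{mp}\sum_iy_i^2\|A_i\|^2.
\]
\end{lemma}

\begin{proof}
The first factor of \eqref{eq:factor} has second moment $A_{ic}^2/p$. The second has mean $A_ix-y_i$, and each tuple $T\not\ni c$ contributes an independent term of variance $\frac{1-p}{p}u_{iT}^2$ to it. Independence of the factors gives \eqref{eq:second}. For $x\in\mathcal W$, the Cauchy--Schwarz inequality gives $\sum_Tu_{iT}^2\le B\|A_i\|^2$ and $(A_ix-y_i)^2\le2B\|A_i\|^2+2y_i^2$. We substitute these bounds, sum over $c$, and average over $i$.
\end{proof}

Lemma III.1 of \cite{HMS} has $2/p^3$ in place of $(1+p)/p^2$, and Corollary III.1 there has an extra factor $17(1+\log k)$. Both therefore follow from the statements above. For independently missing entries, a variance formula with the same factor $(1-p)/p^2$, evaluated at the true regression parameter, is given by Wu, Liang, and Shi \cite[Sec.~4.1]{WLS}.

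\subsection{Relation to Earlier Proofs}

The proofs in \cite{HMS} and \cite[Eq.~(5) and Prop.~1]{MNX} compute the expected outer product $\E_\delta[\tilde A_i^T\tilde A_i]$ and cancel part of it against the expected correction. The shortest earlier route that we know uses the weighting argument of \cite[Prop.~1]{PO}. Written out for Theorem~\ref{thm:main}, it has four steps:
\begin{enumerate}
  \item Rewrite the update as $(\Gamma\odot\tilde A_i^T\tilde A_i)x-y_i\tilde A_i^T/p$, where $\Gamma_{cd}=(1-(1-p)L_{cd})/p^2$.
  \item Compute the probability $P_{cd}$ that columns $c$ and $d$ are both observed, within a tuple and across tuples.
  \item Check that $\Gamma_{cd}P_{cd}=1$ in both cases, which gives the mean of the quadratic part.
  \item Compute the mean of the linear part separately.
\end{enumerate}
Our proof has two steps: factor the update, and multiply the means. The table of pair probabilities, the matching of weights to it, and the separate treatment of $y$ all disappear. The only expectation evaluated is \eqref{eq:mean}.

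The theorem is elementary and the weighting proof is itself short, so the saving is a matter of a few steps. It is larger for the second moment. There the expanded update involves the joint observation probabilities of up to three tuples, while \eqref{eq:factor} again reduces to a product of two numbers. On the other hand, weighting extends to arbitrarily dependent missingness with suitable weights, whereas our proof uses the independence assumed in Definition~\ref{def:tuple}.

\section{Example -- \textit{Two Tuples}}

Take $\ell=2$, $p=1/2$, $A_i=(1,2,3,4)$, $y_i=6$, and $x=(1,1,1,1)^T$, so that the residual is $4$. The four patterns of missingness are equally likely, and \eqref{eq:h} gives the following values.
\begin{center}
\begin{tabular}{lc}
Observed tuples & $h_\ell(x)^T$\\ \hline
neither & $(0,0,0,0)$\\
first only & $(-6,-12,0,0)$\\
second only & $(0,0,6,8)$\\
both & $(22,44,42,56)$
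\end{tabular}
\end{center}
In the first coordinate, the factors of \eqref{eq:factor} take the values $\{0,2\}$ and $\{-3,11\}$, with means $1$ and $4$. Their four products are the first coordinates listed above. The average update is $4A_i^T$, as Theorem~\ref{thm:main} requires. The average squared norm is $1900$, which agrees with the value $2\,[\,5(16+49)+25(16+9)\,]$ given by \eqref{eq:second}.

\section{Conclusions}

We showed that each coordinate of the $\ell$-tuple mSGD update is an estimate of a matrix entry times an independent estimate of the residual. Multiplying the means of the two factors proves that the update is unbiased. Multiplying their second moments gives the bound needed for convergence.

\begin{thebibliography}{99}

\bibitem{MN} A.~Ma and D.~Needell, ``Stochastic gradient descent for linear systems with missing data,'' \emph{Numer. Math. Theory Methods Appl.}, vol.~12, no.~1, pp.~1--20, 2019.

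\bibitem{SBDJ} A.~Sportisse, C.~Boyer, A.~Dieuleveut, and J.~Josse, ``Debiasing averaged stochastic gradient descent to handle missing values,'' in \emph{Advances in Neural Information Processing Systems}, 2020.

\bibitem{HMS} C.~Huynh, A.~Ma, and M.~Strand, ``Block-missing data in linear systems: An unbiased stochastic gradient descent approach,'' arXiv:2310.10147, 2023.

\bibitem{MNX} A.~Ma, D.~Needell, and A.~Xue, ``Stochastic gradient descent for incomplete tensor linear systems,'' arXiv:2510.07630, 2025.

\bibitem{HT} D.~G. Horvitz and D.~J. Thompson, ``A generalization of sampling without replacement from a finite universe,'' \emph{J. Amer. Statist. Assoc.}, vol.~47, pp.~663--685, 1952.

\bibitem{LW} P.-L. Loh and M.~J. Wainwright, ``High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity,'' \emph{Ann. Statist.}, vol.~40, no.~3, pp.~1637--1664, 2012.

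\bibitem{PO} E.~Pavez and A.~Ortega, ``Covariance matrix estimation with non uniform and data dependent missing observations,'' arXiv:1910.00667, 2019.

\bibitem{CSS} N.~Cesa-Bianchi, S.~Shalev-Shwartz, and O.~Shamir, ``Efficient learning with partially observed attributes,'' \emph{J. Mach. Learn. Res.}, vol.~12, pp.~2857--2878, 2011.

\bibitem{HK} E.~Hazan and T.~Koren, ``Linear regression with limited observation,'' in \emph{Proc. ICML}, 2012.

\bibitem{RVSP} J.~Ray Choudhury, K.~A. Verchand, R.~J. Samworth, and A.~Pananjady, ``Assumption-lean logistic regression with missing covariates,'' arXiv:2610.07292, 2026.

\bibitem{NJLS} A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro, ``Robust stochastic approximation approach to stochastic programming,'' \emph{SIAM J. Optim.}, vol.~19, no.~4, pp.~1574--1609, 2009.

\bibitem{RSS} A.~Rakhlin, O.~Shamir, and K.~Sridharan, ``Making gradient descent optimal for strongly convex stochastic optimization,'' in \emph{Proc. ICML}, 2012.

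\bibitem{WLS} X.~Wu, R.~Liang, and J.~Q. Shi, ``Byzantine-robust sparse regression with missing covariates,'' arXiv:2610.35321, 2026.

\end{thebibliography}

\end{document}
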